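# Sharp Sample Size Exponents for Asymptotically Bayes Optimal Relative Belief Testing in Sparse Regression with Independent Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In the normal means problem, relative belief tests built on a one-parameter scale family of priors are asymptotically Bayes optimal under sparsity (ABOS), and the shape of the prior hardly matters. We determine what happens in linear regression with more covariates than observations. The design has independent Gaussian entries and the noise variance is known. There are $m$ coefficients, $s=m^{1-\beta+o(1)}$ expected signals and $n=m^{\theta+o(1)}$ observations, where $0<1-\beta<\theta<1$.

For bounded normal scale mixtures with regular tails of order $\exp(-|u|^\alpha)$, $0<\alpha\le1$, the critical sample size is $m^{\alpha/2}s^{1-\alpha/2}$. Suppose $n$ exceeds it by a power of $m$, and reject whenever the posterior density at zero is below the prior density. With a data-driven scale, this rule matches the Bayes oracle up to the cost of $o(s)$ missed signals, uniformly over all signal distributions. If $n$ falls short by a power of $m$, then every deterministic scale and cutoff fails: for some signal distribution the rule is asymptotically no better than rejecting nothing, while the oracle's risk is negligible.

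For the Bayesian Lasso the critical size is $\sqrt{ms}$. Student priors with more than two degrees of freedom succeed throughout the stated range. Normal and uniform priors with a deterministic scale are uniformly optimal nowhere in it.

## 1 Introduction

Bogdan et al. (2011) proposed judging a sparse multiple testing procedure against the Bayes rule of the two-groups model that generated the data. Much subsequent work asks whether a continuous one-group prior can meet this benchmark.

Liang et al. (2026) and Anonymous (2026) showed that very simple priors can, provided the posterior density at zero is compared with the prior density there. In the latter paper, any bounded shape that is continuous and positive at zero will do. The prior scale diverges, and the resulting small density at zero supplies the multiplicity correction.

Those results concern independent means, where the two-groups posterior is itself easy to compute. Continuous priors are mainly attractive in regression with $m\gg n$, where they avoid a search over $2^m$ models. There, each test must integrate out $m-1$ nuisance coefficients under a prior that does not describe them. Is a single scale parameter still enough?

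The answer depends on the tails of the prior and on the sample size. Under a prior of variance $\tau$, the null coefficients together behave like additional Gaussian noise. They raise the noise variance that the posterior works with from $1$ to

$$\gamma=1+m\tau/n. \tag{1}$$

The relative belief ratio falls below one when a certain statistic exceeds $\sqrt\gamma$ in absolute value. The appropriate multiplicity correction therefore comes from a scale $\tau\asymp(n/m)\log m$, which tends to *zero*. The tails determine whether the statistic is free of interference from the other signals.

For independent Gaussian designs in the regime of Assumption 3.1, we prove three results.

1. **Optimality above the critical size.** For priors with tail index $\alpha\in[0,1]$, the regression test can be coupled with a threshold test in an exact normal means model (Theorem 3.6). It is consequently ABOS uniformly over all signal distributions, including when the sparsity is unknown (Theorems 3.7 and 3.8). No lower or upper bound on the signals is required.

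2. **Failure below it.** For $\alpha>0$, the exponent in $m^{\alpha/2}s^{1-\alpha/2}$ cannot be lowered by changing the scale or the cutoff (Theorem 4.2). Below this size there are signals for which the test reduces to marginal screening.

3. **Failure of light tails.** Log-concave priors with lighter than exponential tails are not uniformly ABOS for any deterministic scale and cutoff (Proposition 4.3).

## 2 Related Work

**Optimal testing with one-group priors.** The ABOS results of Datta & Ghosh (2013), Ghosh & Chakrabarti (2017), Liang et al. (2026) and Anonymous (2026) concern normal means. So do the minimax results of Paul et al. (2025) and Banerjee et al. (2026), the latter of which treats regression by simulation. For other procedures, Frommlet et al. (2010) study ABOS with orthogonal regressors, and Ghosh & Chakrabarti (2026) study it under one-factor dependence. We know of no earlier ABOS theorem for a one-group prior in regression with $m\gg n$.

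**Shrinkage priors in regression.** Song & Liang (2017) obtain selection consistency under a minimum signal condition. Their priors put mass at most $m^{-1-u}$, for some $u>0$, outside a tiny interval. Their conditions exclude the Laplace prior unless the signals are extremely small. The posterior of the Bayesian Lasso (Park & Casella, 2008) contracts suboptimally (Castillo et al., 2015), and Dalalyan et al. (2018) repair this by lowering its temperature. We leave that posterior unchanged and identify when it yields optimal tests.

**Ideas used here.** Frequentist reductions of Gaussian-design regression to normal means appear in Javanmard & Montanari (2018) and Ndaoud & Tsybakov (2020). The expression for the oracle risk below parallels Abraham et al. (2024). Our contribution is to determine which relative belief procedures attain that risk.

Leave-one-out analyses of misspecified posteriors in the proportional regime include Barbier et al. (2021) and Sáenz & Sur (2026). We combine a leave-one-out step with the exponential moment argument for fractional posteriors (Zhang, 2006; Bhattacharya et al., 2019). The failure in Section 4 is related to the shrinkage noise and large signal bias of the Lasso (Su et al., 2017; Bellec, 2018).

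## 3 The ABOS Property of Relative Belief Procedures in Sparse Regression

Proofs for this section are in Appendix C.

### 3.1 Regression Model and Bayes Oracle

We observe $X$ and

$$Y=X\mu+W,\qquad W\sim N_n(0,I),\qquad \mu_i\overset{\text{i.i.d.}}{\sim}(1-p)\delta_{\{0\}}+pG. \tag{2}$$

The $n\times m$ matrix $X$ has independent $N(0,1/n)$ entries and columns $x_1,\dots,x_m$. The variables $X,W,\mu$ are independent. The signal distribution $G$ is any probability measure on $\mathbb R\setminus\{0\}$ and may depend on $m$.

The hypotheses are $H_{0i}:\mu_i=0$. A false rejection costs $\delta_0$ and a missed signal costs $\delta_A$. Let $R(\psi;G)$ be the expected total loss of a procedure $\psi$. The Bayes oracle knows $p$ and $G$, and has risk $R_{\rm Opt}(G)=\inf_\psi R(\psi;G)$. Put

$$s=mp,\qquad \delta=\delta_0/\delta_A,\qquad f=(1-p)/p,\qquad t_m=\sqrt{2\log(\delta f)}.$$

**Assumption 3.1.** *As $m\to\infty$, we have $p=m^{-\beta+o(1)}$, $n=m^{\theta+o(1)}$ and $\log\delta=o(\log m)$, for fixed exponents with $0<1-\beta<\theta<1$.*

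**Proposition 3.2.** *Under Assumption 3.1, uniformly in $G$,*

$$R_{\rm Opt}(G)=s\delta_A\{\mathcal M_m(G)+o(1)\},\qquad \mathcal M_m(G)=\int\Phi(t_m-|a|)\,G(da).$$

The rule that rejects nothing has risk $s\delta_A$. We measure excess risk on this scale.

**Definition 3.3.** *A procedure is uniformly ABOS if $\sup_G\{R(\psi;G)-R_{\rm Opt}(G)\}=o(s\delta_A)$.*

This implies the usual conclusion $R/R_{\rm Opt}\to1$ along every sequence with $\liminf\mathcal M_m(G_m)>0$. In the framework of Bogdan et al. (2011), $G_m=N(0,u_m)$ with $t_m^2/u_m\to C\in(0,\infty)$, and then $\mathcal M_m(G_m)\to2\Phi(\sqrt C)-1$. Definition 3.3 also covers borderline effects mixed with much larger ones, which is the difficult case in regression.

### 3.2 Relative Belief Procedures and the ABOS Property

The working prior makes the coefficients independent with density $\pi_\tau(b)=\tau^{-1/2}h(b/\sqrt\tau)$.

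**Definition 3.4.** *A bounded density $h$ is a regular scale mixture if it is the density of $\sqrt V Z$, where $Z\sim N(0,1)$ is independent of $V>0$, $\mathbb EV=1$, and $\mathbb EV^{1+r}<\infty$ for some $r\in(0,1]$.*

For $z\ge0$, write $\omega_\alpha(z)=1+z^\alpha$ when $\alpha>0$, and $\omega_0(z)=1+\log(1+z)$.

**Definition 3.5.** *A regular scale mixture has tail index $\alpha\in[0,1]$ if, for some $c,C>0$ and all $u,z\in\mathbb R$,*

$$h(u)\le C\exp(-c|u|^\alpha), \tag{3}$$

$$|\log h(u+z)-\log h(u)|\le C\omega_\alpha(|z|). \tag{4}$$

*Condition (3) is void when $\alpha=0$.*

After scaling to unit variance, the Laplace density has index $1$. The bridge density proportional to $e^{-|u|^\alpha}$, $0<\alpha<1$, has index $\alpha$. Student densities with more than two degrees of freedom have index $0$. For the mixture representations, see Andrews & Mallows (1974) and West (1987).

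The critical exponent is

$$\theta_\alpha=1-\beta(1-\alpha/2),\qquad\text{so that}\qquad m^{\alpha/2}s^{1-\alpha/2}=m^{\theta_\alpha+o(1)}.$$

Let $q$ be the prior predictive density of $Y$ given $X$, and let $q_{-i}$ be the same density with column $i$ deleted. By the Savage–Dickey identity (Dickey, 1971), the relative belief ratio of Evans (2015) is

$$\mathrm{RB}_i(\tau)=\frac{\pi_\tau(\mu_i=0\mid X,Y)}{\pi_\tau(0)}=\frac{q_{-i}(Y)}{q(Y)},\qquad q(y)=\int q_{-i}(y-bx_i)\pi_\tau(b)\,db. \tag{5}$$

The procedure $\psi_\tau$ rejects $H_{0i}$ when $\mathrm{RB}_i(\tau)<1$. The loss ratio will enter through $\tau$. Throughout, $\tau$ and $\gamma$ are linked by (1), and we write $\tau(\gamma)=(\gamma-1)n/m$.

Define

$$Z_i=\sqrt n\,x_i^\top W/\|W\|,\qquad \xi_i=\mu_i+Z_i.$$

Conditioning on $W$ shows that the $Z_i$ are i.i.d. standard normal and independent of $\mu$. Thus $\xi$ is an unobserved sample from the normal means model. The next theorem says that $\psi_\tau$ acts as though it had observed $\xi$.

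**Theorem 3.6.** *Suppose Assumption 3.1 holds, $h$ has tail index $\alpha\in[0,1]$, and $\theta>\theta_\alpha$. There is $c>0$ such that the following holds for each $B>0$ and all sufficiently large $m$. For every fixed $\mu$ with at most $2s$ nonzero entries and every $\gamma\in[3,4\log m]$, with probability at least $1-m^{-B}$, simultaneously for all $i$,*

$$|\xi_i|\ge\sqrt\gamma+m^{-c}\ \Longrightarrow\ \mathrm{RB}_i(\tau(\gamma))\le1-m^{-2},$$

$$|\xi_i|\le\sqrt\gamma-m^{-c}\ \Longrightarrow\ \mathrm{RB}_i(\tau(\gamma))\ge1+m^{-2}.$$

Choosing $\sqrt\gamma$ close to $t_m$ gives optimality when $p$ is known.

**Theorem 3.7.** *Suppose Assumption 3.1 holds, $h$ has tail index $\alpha\in[0,1]$, and $\theta>\theta_\alpha$. If $t_m^2\le\gamma_m\le t_m^2+1$, then $\psi_{\tau(\gamma_m)}$ is uniformly ABOS.*

When $p$ is unknown, let $N(\gamma)$ be the number of rejections made by $\psi_{\tau(\gamma)}$. With $\bar\Phi=1-\Phi$, choose

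$$\widehat\gamma\in\operatorname*{arg\,min}_{\gamma\in\{3,4,\dots,\lfloor4\log m\rfloor\}}\left\{2(1+\delta)m\bar\Phi(\sqrt\gamma)-N(\gamma)\right\}. \tag{6}$$

This is the criterion behind the support line procedure of Soloff et al. (2024), used here to select a prior scale.

**Theorem 3.8.** *Suppose Assumption 3.1 holds, $h$ has tail index $\alpha\in[0,1]$, and $\theta>\theta_\alpha$. The empirical Bayes procedure $\psi_{\tau(\widehat\gamma)}$, which uses neither $p$ nor $G$, is uniformly ABOS.*

The posterior does not estimate the borderline signals that this procedure discovers. In the setting of Theorem 3.6, if $|\xi_i|\le1.5\sqrt\gamma$, then with high probability the marginal posterior of $\mu_i$ puts mass $1-o(1)$ on $[-m^{-c},m^{-c}]$; see the end of Appendix C.1. Such a signal is identified by a small decrease in the density at zero, which is visible on comparison with the prior.

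## 4 Failure of the ABOS Property Below the Critical Sample Size

Proofs for this section are in Appendix D. We now allow any cutoff: $\psi_{\tau,\kappa}$ rejects $H_{0i}$ when $\mathrm{RB}_i(\tau)<\kappa$. This includes the choice $\kappa=1/\delta$ of Anonymous (2026).

Below the critical size, there are signals that dominate the noise collectively but are too costly for the prior to fit. The ratio then reduces to a function of the marginal statistic $x_i^\top Y$.

**Proposition 4.1.** *Suppose Assumption 3.1 holds, $h$ is a regular scale mixture satisfying (3) for some $\alpha\in(0,2]$, and $\theta<\theta_\alpha$. There is $c>0$ such that the following holds for each $B>0$ and all sufficiently large $m$. For every $\tau>0$, every $i$, and every fixed $\mu$ satisfying*

$$\|\mu\|_0\le2s,\qquad \|\mu\|_\infty\le(\log m)^{10}\sqrt{n\gamma/s},\qquad |\mu_i|\le\log m,$$

*with probability at least $1-m^{-B}$,*

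$$\frac1{\mathrm{RB}_i(\tau)}=1+\frac{\tau}{2\gamma}\left\{\frac{(x_i^\top Y)^2}{\gamma}-1+e_i\right\},\qquad |e_i|\le m^{-c}. \tag{7}$$

**Theorem 4.2.** *Suppose Assumption 3.1 holds, $h$ is a regular scale mixture satisfying (3) for some $\alpha\in(0,2]$, and $\theta<\theta_\alpha$.*

*(i) For any deterministic $\tau_m>0$ and $\kappa_m>0$, there are two-point distributions $G_m$ such that*

$$R_{\rm Opt}(G_m)=o(s\delta_A),\qquad R(\psi_{\tau_m,\kappa_m};G_m)\ge\{1-o(1)\}s\delta_A.$$

*(ii) There is a single sequence of two-point distributions $G_m$, with $R_{\rm Opt}(G_m)=o(s\delta_A)$, such that $R(\psi_{\widehat\tau,1};G_m)\ge\{1-o(1)\}s\delta_A$ for every fixed $B$ and every data-dependent scale $\widehat\tau\in[m^{-B},m^B]$.*

Every log-concave density satisfies (3) with $\alpha=1$. Hence no log-concave regular scale mixture has a better sample size exponent than the Laplace density. For still lighter tails there is a simpler obstruction, which needs no mixture representation.

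**Proposition 4.3.** *Suppose Assumption 3.1 holds. Let $h$ be log-concave, continuous and positive at zero, with $\int e^{\lambda|u|}h(u)\,du<\infty$ for all $\lambda$. For any deterministic $\tau_m,\kappa_m>0$, there are point masses $G_m$ under which $\psi_{\tau_m,\kappa_m}$ rejects each true null with probability tending to one. In particular, it is not uniformly ABOS.*

The table collects the results under Assumption 3.1.

| Prior shape | Uniformly ABOS with the scale (6) | Not uniformly ABOS for any deterministic scale and cutoff |
|---|---|---|
| Student, more than 2 degrees of freedom | all $\theta\in(1-\beta,1)$ | none |
| Bridge, $0<\alpha<1$ | $\theta>1-\beta(1-\alpha/2)$ | $\theta<1-\beta(1-\alpha/2)$ |
| Laplace | $\theta>1-\beta/2$ | $\theta<1-\beta/2$ |
| $e^{-\lvert u\rvert^\alpha}$ with $\alpha>1$, or uniform | no claim | all $\theta\in(1-\beta,1)$ |

## 5 Discussions

We identify the critical exponent but do not settle the case $\theta=\theta_\alpha$, where logarithmic factors should matter. Priors of infinite variance, including the Cauchy and the horseshoe, are not covered, because (1) has no direct meaning for them.

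Independence of the columns is used substantially. With correlated columns, the unfitted part of a signal affects the statistics of its neighbours, so the same thresholds should not be presumed.

Theorem 3.6 leaves a margin of $m^{-2}$ around the cutoff. Theorems 3.7 and 3.8 therefore remain true if the ratios are evaluated with relative error $m^{-3}$. For the Laplace prior, both integrals in (5) have log-concave integrands. We have not studied practical algorithms or finite-sample performance.

## A Organization and Notation

Appendix B proves two lemmas used on both sides of the threshold. Appendices C and D prove the results of Sections 3 and 4.

Write $L=\log m$. The positive constants $c,C$ depend only on $h,\beta,\theta$ and may change between occurrences. All inequalities are for sufficiently large $m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-B})$ for every $B$, uniformly in the parameters under consideration. Polynomially many such events can be intersected.

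The density of $N_n(0,\Sigma)$ is $\varphi_\Sigma$, and $\varphi_{\sigma^2}=\varphi_{\sigma^2I}$. The submatrix of columns indexed by $J$ is $X_J$, and $\Pi_J$ is the orthogonal projection onto their span. The variables $V_l$ are i.i.d. copies of $V$. The symbols $\mathbb P_V$ and $\mathbb E_V$ integrate over them with the data fixed.

With probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times k$ standard Gaussian matrix, $N\ge k$, lie within $\sqrt k+t$ of $\sqrt N$ (Davidson & Szarek, 2001, Theorem II.13). Together with normal and chi-square tail bounds and union bounds, this gives the following w.o.p.

- **(E1)** Every $\|x_l\|^2$, and $\|W\|^2/n$, is within $L/\sqrt n$ of $1$. Also $\max_l|Z_l|\le L$ and $\|X\|^2\le4m/n$.
- **(E2)** $\|Xu\|\ge\|u\|/2$ whenever $\|u\|_0\le2n/L^2$.
- **(E3)** $X_JX_J^\top\succeq\{m/(4n)\}I$ whenever $|J|\ge m-2m/L^2$.

We use three elementary facts. First, for $a>0$ and $D\succeq0$,

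$$0\prec\Sigma\preceq aI+X_JDX_J^\top\quad\Longrightarrow\quad\Sigma^{-1}\succeq(I-\Pi_J)/a. \tag{8}$$

Second, if $Q$ is the convolution of $\varphi_1$ with a finite nonzero measure, Jensen's inequality gives

$$Q(y-bx)\ge Q(y)\exp\{-b\,x^\top\nabla\log Q(y)-b^2\|x\|^2/2\}. \tag{9}$$

Third, if (3) holds with $0<\alpha<2$, then

$$\mathbb P(V>v)\le C\exp\{-cv^{\alpha/(2-\alpha)}\}. \tag{10}$$

To see this, use $\mathbb P(\sqrt VZ>u)\ge\mathbb P(V>v)\bar\Phi(u/\sqrt v)$ and $\bar\Phi(z)\ge ce^{-z^2}$, with $u$ a sufficiently small multiple of $v^{1/(2-\alpha)}$.

## B Two Lemmas

Assumption 3.1 is in force, and $h$ is a regular scale mixture.

### B.1 The Bulk of the Prior Acts as Gaussian Noise

Fix $\epsilon_0\in(0,1-\theta)$ and put $K=m^{1-\theta-\epsilon_0}$. For a deterministic set $\mathcal N\subseteq\{1,\dots,m\}$ with $|\mathcal N|\ge m-n$, define

$$\Sigma_V=I+\tau\sum_{l\in\mathcal N}V_lx_lx_l^\top,\qquad J=\{l\in\mathcal N:V_l>K\},\qquad M_V=\frac nm\sum_{l\in\mathcal N\setminus J}V_lx_lx_l^\top.$$

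**Lemma B.1.** *For every sufficiently small $c_0>0$, the set $\mathcal V_0=\{(V_l):\|M_V-I\|\le m^{-c_0}\}$ satisfies $\mathbb P_V(\mathcal V_0^c)\le\exp(-nm^{c_0})$ w.o.p. On $\mathcal V_0$, for every $\tau>0$,*

$$\sigma^2I\preceq\Sigma_V\preceq\gamma(1+m^{-c_0})I+\tau\sum_{l\in J}V_lx_lx_l^\top,\qquad \sigma^2:=\gamma(1-m^{-c_0}). \tag{11}$$

*Proof.* For a fixed unit vector $e$, we have $e^\top M_Ve=m^{-1}\sum_{l\in\mathcal N}U_l$, where the variables $U_l=V_l\mathbf 1\{V_l\le K\}\,n(e^\top x_l)^2$ are i.i.d. They satisfy $\mathbb EU_l=1-O(K^{-r})$ and $\mathbb EU_l^j\le K^{j-1}2^jj!$. Bernstein's inequality gives, for $0<z\le1$,

$$\mathbb P\big(|e^\top M_Ve-\mathbb E\,e^\top M_Ve|>z\big)\le2\exp\{-mz^2/(20K)\}.$$

Take $z=m^{-\epsilon_0/4}$, so that $mz^2/K=m^{\theta+\epsilon_0/2}$. The mean of $e^\top M_Ve$ is $1-O(K^{-r}+n/m)$.

A union bound over a $1/4$-net of the sphere with at most $9^n$ points shows that, for small $c_0$, the event $\mathcal V_0^c$ has joint probability at most $\exp(-2nm^{c_0})$. Markov's inequality in $X$ proves the first assertion. The second follows from $\Sigma_V=I+(\gamma-1)M_V+\tau\sum_{l\in J}V_lx_lx_l^\top$. □

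We always take $c_0<\min(\epsilon_0,\theta/2)$.

### B.2 Adding One Column

**Lemma B.2.** *Let $F=\lambda*\varphi_{\sigma^2}$ for a finite nonzero measure $\lambda$ on $\mathbb R^n$, and let $0<\tau/\sigma^2\le2n/m$. Suppose that, for a fixed $c_1>0$, the vectors $y_0,y_*$ satisfy*

$$\int\exp\left\{\frac{\|y_0-\zeta-y_*\|^2}{8\sigma^2}\right\}\varphi_{\sigma^2}(y_0-\zeta)\,\lambda(d\zeta)\le\exp(nm^{-c_1})\,F(y_0). \tag{12}$$

*Fix $a$ with $|a|\le\sigma\sqrt n/20$. Draw $x\sim N_n(0,I/n)$, and put*

$$y=y_0+ax,\qquad T=\frac{a\|x\|^2+x^\top y_*}{\sigma},\qquad \mathcal B=\int\frac{F(y-bx)}{F(y)}\pi_\tau(b)\,db.$$

*Let $\mathcal B^\circ$ be the same integral restricted to $|b|\le\sigma\sqrt n/20$. There is $c>0$, depending also on $c_1$, such that the following hold w.o.p.*

*(a) We have*

$$\mathcal B\ge1+\frac{\tau}{2\sigma^2}\left\{T^2-1-m^{-c}(1+T^2+a^2/\sigma^2)\right\}.$$

*(b) If $|a|/\sigma\le L^{20}$ and $|T|\le L^{20}$, and either $|T|\le2$ or (3) holds with some $\alpha>0$, then*

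$$\mathcal B^\circ\le1+\frac{\tau}{2\sigma^2}\{T^2-1+m^{-c}\}.$$

*Proof.* By rescaling, assume $\sigma=1$. We may also assume $c_1<\theta/2$. Put $\epsilon=m^{-c_1}$.

Let $\nu$ be the law of $v=y_0-\zeta-y_*$ under the probability measure $\varphi_1(y_0-\zeta)\lambda(d\zeta)/F(y_0)$. Then

$$\frac{F(y_0+tx)}{F(y_0)}=\exp\{-t\,x^\top y_*-t^2\|x\|^2/2+\Lambda(t)\},\qquad \Lambda(t)=\log\int e^{-tx^\top v}\nu(dv). \tag{13}$$

The function $\Lambda$ is convex, and $\Lambda(0)=0$.

We first bound $\Lambda'$. For $|t|\le\sqrt n/2$, Jensen's inequality and (12) give

$$\mathbb E_xe^{\Lambda(t)}=\int e^{t^2\|v\|^2/(2n)}\nu(dv)\le e^{4\epsilon t^2}.$$

By Markov's inequality, w.o.p. $\Lambda(t)\le4\epsilon t^2+L^2$ at all integers in this range. Convexity extends the bound between integers and gives $\Lambda(t)\ge-\Lambda(-t)$. Hence $|\Lambda(t)|\le8\epsilon t^2+2L^2$ for all real $|t|\le\sqrt n/3$. Bounding the derivative by difference quotients with step $|t|+L/\sqrt\epsilon$ yields

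$$|\Lambda'(t)|\le68(\epsilon|t|+L\sqrt\epsilon)\le\eta(1+|t|)\quad\text{for }|t|\le\sqrt n/10,\qquad \eta=m^{-c_1/3}. \tag{14}$$

We also have $|\|x\|^2-1|\le L/\sqrt n$ w.o.p.

Since $\pi_\tau$ is symmetric, the integrand in $\mathcal B$ and $\mathcal B^\circ$ may be replaced by

$$\Delta(b)=\frac{F(y-bx)+F(y+bx)}{2F(y)}=e^{-b^2\|x\|^2/2}H(b),\qquad H(b)=\int\cosh(bz)\,\rho(dz).$$

Here, by (13), $\rho$ is a probability measure with log moment generating function $bT+\Lambda(a-b)-\Lambda(a)$. Its mean is $\widetilde T=T-\Lambda'(a)$.

*Part (a).* We have $H(b)\ge1+b^2\widetilde T^2/2$, and so

$$\Delta(b)-1\ge\frac{b^2}{2}\left\{\widetilde T^2e^{-b^2\|x\|^2/2}-\|x\|^2\right\}.$$

Use $1-e^{-z}\le z^r$ and $\int|b|^{2+2r}\pi_\tau(b)\,db\le C\tau^{1+r}$. This gives $\mathcal B-1\ge(\tau/2)\{(1-C\tau^r)\widetilde T^2-\|x\|^2\}$. Now (14) and $\tau\le2n/m$ prove (a).

*Part (b).* For $|b|\le\sqrt n/20$, (14) gives

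$$H(b)\le\cosh(bT)\exp\{\eta|b|(1+|a|+|b|)\}. \tag{15}$$

Put $d=T^2/2+\sqrt\eta(2+|a|)$. If $|b|\ge\sqrt\eta$, the right side of (15) is at most $e^{db^2}$. The function $\{H(b)-1\}/b^2$ is nondecreasing in $|b|$. Hence, for $|b|\le\sqrt\eta$,

$$H(b)-1\le b^2(e^{d\eta}-1)/\eta\le b^2de^{d\eta}.$$

Thus $H(b)\le\exp(b^2de^{d\eta})$ in both ranges. Since $a$ and $T$ are at most polylogarithmic, we obtain, throughout $|b|\le\sqrt n/20$,

$$\Delta(b)\le e^{z_0b^2},\qquad z_0=(T^2-1+m^{-c})/2.$$

In the same range, (15) also gives $\Delta(b)\le\exp\{|b|(|T|+1)-b^2/4\}\le\exp\{(|T|+1)^2\}$.

Split the integral at $b_1=\tau^{r/8}$. The moment assumption implies $\int_{|b|>b_1}(1+b^2)\pi_\tau(b)\,db\le C\tau^{1+r/2}$. On $|b|\le b_1$ we have $\Delta(b)-1\le b^2(z_0+z_0^2b_1^2)$. Therefore

$$\int_{|b|\le b_1}\{\Delta(b)-1\}\pi_\tau(b)\,db\le\tau(z_0+m^{-c}).$$

For the remaining range,

$$\int_{b_1<|b|\le\sqrt n/20}\Delta(b)\pi_\tau(b)\,db\le e^{(|T|+1)^2}\int_{|b|>b_1}\pi_\tau(b)\,db\le\tau m^{-c}. \tag{16}$$

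If $|T|\le2$, the last step uses the bound $C\tau^{1+r/2}$. Under (3) with $\alpha>0$, it uses the stronger tail bound $C\exp(-c\tau^{-\alpha/4})$. Adding the two ranges proves (b). □

## C Proofs for Section 3

### C.1 Proof of Theorem 3.6

It suffices to prove the implications w.o.p. for a fixed $i$. Choose a deterministic set $S$ of size $\lceil3s\rceil$ that contains $i$ and the support of $\mu$. Apply Lemma B.1 with $\mathcal N=S^c$. Take $\epsilon_0$ so small that $(1+r)(1-\theta-\epsilon_0)>1-\theta$, which ensures

$$m\,\mathbb P(V>K)\le nm^{-c}. \tag{17}$$

Since $\gamma\ge3$, we have $\sigma^2\ge2$ and $\tau\ge n/m$. Fix $0<c_2<\min(c_0,\theta-\theta_\alpha)$, and write $\epsilon=m^{-c_2}$ and $\omega=\omega_\alpha$. Note that $sL=o(\epsilon n)$. We work on (E1), (E2) and the event of Lemma B.1.

**Step 1: decomposition.** Let $A$ be either $S$ or $S'=S\setminus\{i\}$. Define

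$$F_A(y)=\int_{\mathbb R^A}\mathbb E_V\big[\mathbf 1_{\mathcal V_0}\varphi_{\Sigma_V}(y-X_Ab)\big]\prod_{l\in A}\pi_\tau(b_l)\,db.$$

Define $\bar F_A$ in the same way with $\mathcal V_0^c$. Then $q=F_S+\bar F_S$ and $q_{-i}=F_{S'}+\bar F_{S'}$.

On $\mathcal V_0$, introduce $\chi\mid(V_l)\sim N_n(0,\Sigma_V-\sigma^2I)$. Then $F_A=\lambda_A*\varphi_{\sigma^2}$, where $\lambda_A$ is the law of $X_Ab+\chi$ restricted to $\mathcal V_0$. Put

$$y_A=X_A\mu_A+W,\qquad \Theta_A=\varphi_{\sigma^2}(W)\prod_{l\in A}\pi_\tau(\mu_l),\qquad g(u)=\prod_{l\in A}\frac{\pi_\tau(\mu_l-u_l)}{\pi_\tau(\mu_l)}.$$

Thus $y_S=Y$ and $y_{S'}=Y-\mu_ix_i$. Substituting $b=\mu_A-u$ and $v=X_Au-\chi$ gives

$$\frac{F_A(y_A)}{\Theta_A}=\int g(u)\,\mathbb E_{V,\chi}\left[\mathbf 1_{\mathcal V_0}\exp\left\{-\frac{W^\top v}{\sigma^2}-\frac{\|v\|^2}{2\sigma^2}\right\}\right]du. \tag{18}$$

Write $\varrho=\|u\|/\sqrt n$. The function $\omega$ is increasing, concave and submultiplicative. By (4) and the Cauchy–Schwarz inequality,

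$$|\log g(u)|\le Cs\,\omega\!\left(\frac{\|u\|}{\sqrt{s\tau}}\right)\le Cs\,\omega\big(\sqrt{m/s}\big)\,\omega(\varrho)\le\epsilon n\,\omega(\varrho). \tag{19}$$

The last inequality is where $\theta>\theta_\alpha$ is used. The bound does not involve the values of $\mu$.

**Step 2: a lower bound for (18).** We use a symmetry argument as in Castillo et al. (2015, Lemma 2). Restrict $u$ to $[-1,1]^A$, where $g(u)\ge e^{-2\epsilon n}$. Draw $u$ uniformly from this cube and condition the local variances on $\mathcal V_0$. Then $v$ has mean zero, and

$$\mathbb E\|v\|^2\le4s+\frac{\mathbb E_V\operatorname{tr}\Sigma_V}{\mathbb P_V(\mathcal V_0)}-n\sigma^2\le4s+2n\gamma m^{-c_0}\le\epsilon n.$$

Jensen's inequality gives

$$F_A(y_A)\ge\Theta_Ae^{-3\epsilon n}. \tag{20}$$

**Step 3: the other columns cannot imitate a large $X_Au$.** Define

$$Q_V(u)=(X_Au)^\top\Sigma_V^{-1}X_Au,\qquad \Psi(u)=\{\mathbb E_Ve^{-Q_V(u)/4}\}^{1/2}.$$

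We claim that

$$\Psi(u)\le\exp\{-n\omega(\varrho)/L^5\}\qquad\text{whenever }\varrho\ge1/100. \tag{21}$$

Let $k=\lfloor n/L^2\rfloor$. By (E2), $\|(I-\Pi_{J'})X_Au\|\ge\|u\|/2$ for every $J'\subseteq\mathcal N$ with $|J'|\le k$.

Suppose first that $\omega(\varrho)\le L^2$. By (17) and the binomial tail bound, $\mathbb P_V(|J|>k)\le e^{-k}$. On $\mathcal V_0\cap\{|J|\le k\}$, (8) and (11) give $Q_V(u)\ge\|u\|^2/(8\gamma)\ge4k$. Therefore $\Psi(u)^2\le3e^{-k}$, which implies (21).

Suppose next that $\omega(\varrho)>L^2$. Put $v_0=\varrho^2/\omega(\varrho)\ge1$ and $J'=\{l\in\mathcal N:V_l>v_0\}$. We have $\mathbb P(V>v_0)\le Ce^{-c\omega(\varrho)}$. This follows from (10) when $\alpha>0$, and from Markov's inequality when $\alpha=0$. Hence

$$\mathbb P_V(|J'|>k)\le\{m\,\mathbb P(V>v_0)\}^k\le e^{-ck\omega(\varrho)}.$$

By (E1), $\Sigma_V\preceq4\gamma v_0I+\tau\sum_{l\in J'}V_lx_lx_l^\top$. If $|J'|\le k$, then (8) gives $Q_V(u)\ge n\omega(\varrho)/(16\gamma)$. This proves (21) in the second case.

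Now $\omega(\varrho)\ge\max\{1,c\log(1+\varrho)\}$, and

$$\int_{\mathbb R^A}(1+\varrho)^{-2|A|}\,du\le(2\sqrt n)^{|A|}=e^{o(\epsilon n)}.$$

The volume of $\{\varrho\le1\}$ is also at most $(2\sqrt n)^{|A|}$. Combining these facts with (19), (21) and $\Psi\le1$ gives

$$\int_{\varrho>1/100}g\Psi\,du\le e^{-n/L^6},\qquad \int g\Psi\,du\le e^{3\epsilon n}. \tag{22}$$

**Step 4: posterior bounds.** Since $\sigma^2\ge2$,

$$\mathbb E_W\exp\left\{\frac{\|v\|^2}{8\sigma^2}-\frac{W^\top v}{\sigma^2}-\frac{\|v\|^2}{2\sigma^2}\right\}\le\exp\left\{-\frac{\|v\|^2}{8\sigma^2}\right\}.$$

On $\mathcal V_0$, Gaussian integration and $\Sigma_V+3\sigma^2I\preceq4\Sigma_V$ give

$$\mathbb E_\chi e^{-\|v\|^2/(8\sigma^2)}\le\exp\left\{-\tfrac12(X_Au)^\top(\Sigma_V+3\sigma^2I)^{-1}X_Au\right\}\le e^{-Q_V(u)/8}.$$

Insert the factor $e^{\|v\|^2/(8\sigma^2)}$ inside the expectation in (18). The resulting integrand has $W$-expectation at most $g(u)\Psi(u)$. Markov's inequality, (20) and (22) now give two conclusions w.o.p.

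First, taking $A=S'$, condition (12) holds with $F=F_{S'}$, $y_0=y_{S'}$, $y_*=W$ and the factor $e^{7\epsilon n}$. All the quantities in this condition are independent of $x_i$.

Second, take $A=S$ and put $e_m=\exp(-n/L^7)$. Then

$$\int_{|b-\mu_i|>\sqrt n/100}F_{S'}(Y-bx_i)\pi_\tau(b)\,db\le e_mF_S(Y). \tag{23}$$

It remains to control $\bar F_S$. Since $\Sigma_V\succeq I$ for all values of the local variances,

$$\frac{\varphi_{\Sigma_V}(W+X_Su)}{\varphi_{\sigma^2}(W)}\le\sigma^ne^{\|W\|^2}e^{-Q_V(u)/4}\le e^{nL}e^{-Q_V(u)/4}.$$

By the Cauchy–Schwarz inequality, Lemma B.1, (20) and (22),

$$\bar F_S(Y)\le\Theta_Se^{nL}\,\mathbb P_V(\mathcal V_0^c)^{1/2}\int g\Psi\,du\le e_mF_S(Y). \tag{24}$$

**Step 5: the decision.** For $Q=F_{S'}$ or $Q=\bar F_{S'}$, symmetrizing (9) gives

$$\int_{|b|\le1}Q(Y-bx_i)\pi_\tau(b)\,db\ge Q(Y)/4. \tag{25}$$

In particular, $\bar F_{S'}(Y)\le4\bar F_S(Y)$. With $\mathcal B=F_S(Y)/F_{S'}(Y)$, (24) therefore implies

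$$\frac{1}{(1+e_m)\mathcal B}\le\mathrm{RB}_i\le\frac1{\mathcal B}+4e_m. \tag{26}$$

If $|\mu_i|>\sqrt n/20$, then (23) and (25) give $1/\mathcal B\le4e_m$. Thus $\mathrm{RB}_i\le8e_m$. Also $|\xi_i|>\sqrt\gamma$ by (E1), so both implications of the theorem hold.

If $|\mu_i|\le\sqrt n/20$, apply Lemma B.2 with $a=\mu_i$ and $x=x_i$, conditionally on $W$ and the other columns. By (E1), $|\mu_i|\le|\xi_i|+L$ and

$$T^2=\xi_i^2/\gamma+O\{m^{-c}(1+\xi_i^2)\}.$$

Part (a) gives, for a sufficiently small constant $c_3\in(0,\theta)$,

$$\mathcal B\ge1+\frac{\tau}{2\sigma^2}\left\{\frac{\xi_i^2}{\gamma}-1-m^{-c_3}(1+\xi_i^2)\right\}.$$

When $|\xi_i|\ge\sqrt\gamma+m^{-c_3/2}$, the expression in braces is at least $m^{-c_3}$. Since $\tau/\sigma^2\ge2n/(3m)$, we get $\mathcal B\ge1+1/m$.

When $|\xi_i|\le\sqrt\gamma-m^{-c_3/2}$, we have $|T|\le2$ and $|\mu_i|\le2L$. Part (b) similarly gives $\mathcal B^\circ\le1-1/m$, and (23) gives $(1-e_m)\mathcal B\le\mathcal B^\circ$. In both cases, (26) completes the proof. □

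For the remark after Theorem 3.8, suppose $|\xi_i|\le1.5\sqrt\gamma$, so that $|T|\le2$. Then (16) and (23)–(25) show that the posterior probability of $\{|\mu_i|>\sigma(\tau/\sigma^2)^{r/8}\}$ is $o(1)$. This radius is at most $m^{-c}$.

### C.2 Proofs of Proposition 3.2 and Theorem 3.7

*Lower bound.* Consider any procedure. Fix $i$, and condition on $X$ and all coefficients other than $\mu_i$. Let $e$ be the conditional type I error probability. By the Neyman–Pearson lemma, the conditional risk of test $i$, divided by $p\delta_A$, is at least

$$\delta fe+\int\Phi\{\bar\Phi^{-1}(e)-|a|\,\|x_i\|\}\,G(da).$$

If $e\ge1/(\delta f)$, this is at least $1$. Otherwise $\bar\Phi^{-1}(e)\ge t_m-o(1)$. Since $\|x_i\|\le1+L/\sqrt n$ w.o.p., averaging and summing over $i$ gives

$$R_{\rm Opt}(G)\ge s\delta_A\{\mathcal M_m(G)-o(1)\}\quad\text{uniformly in }G.$$

*Upper bound.* We have $\|\mu\|_0\le2s$ w.o.p., and $t_m^2=(2\beta+o(1))L$. Theorem 3.6 therefore applies conditionally on $\mu$.

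The type I error probability of $\psi_{\tau(\gamma_m)}$ is at most $2\bar\Phi(t_m-m^{-c})+O(m^{-2})$. Its product with $\delta f$ is $O(1/t_m)$. The type II error probability is at most

$$\int\Phi(\sqrt{\gamma_m}+m^{-c}-|a|)\,G(da)+O(m^{-2})=\mathcal M_m(G)+o(1).$$

Both bounds are uniform in $G$, which proves Theorem 3.7.

Finally, Assumption 3.1 includes $\theta>\theta_0=1-\beta$. Applying the upper bound to a Student prior proves Proposition 3.2. □

### C.3 Proof of Theorem 3.8

For $\gamma$ in the grid of (6), let $N_0(\gamma)$ be the number of false rejections, and put $E_\gamma=2m\bar\Phi(\sqrt\gamma)$. Condition on $\mu$ with $\|\mu\|_0\le2s$.

By Theorem 3.6, $N_0(\gamma)$ lies w.o.p. between two binomial variables whose means are $E_\gamma\{1+O(m^{-c})\}$. Bernstein's inequality gives w.o.p.

$$|N_0(\gamma)-E_\gamma|\le m^{-c}E_\gamma+CL(\sqrt{E_\gamma}+L).$$

Now $\sqrt{E_\gamma}\le(E_\gamma+s)/\sqrt s$, and $s$ grows like a power of $m$. After decreasing $c$, we obtain

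$$|N_0(\gamma)-E_\gamma|\le m^{-c}\{N_0(\gamma)+s\} \tag{27}$$

simultaneously over the grid.

The realized loss divided by $\delta_A$ is

$$\mathcal L(\gamma)=(1+\delta)N_0(\gamma)-N(\gamma)+\|\mu\|_0.$$

Add $\|\mu\|_0$ to the criterion in (6). The result differs from $\mathcal L(\gamma)$ by $(1+\delta)|N_0(\gamma)-E_\gamma|$. By (27), $N_0\le\mathcal L/\delta$ and $\delta=m^{o(1)}$, this difference is at most $m^{-c/2}\{\mathcal L(\gamma)+s\}$. Hence w.o.p.

$$\mathcal L(\widehat\gamma)\le\{1+o(1)\}\,\mathcal L(\lceil t_m^2\rceil)+o(s).$$

The exceptional event contributes negligibly, because $\mathcal L\le m(1+\delta)$ always. Taking expectations and using Theorem 3.7 completes the proof. □

## D Proofs for Section 4

### D.1 Proof of Proposition 4.1

If $\alpha=2$, replace it by a slightly smaller value that still satisfies $\theta<\theta_\alpha$. Put $\alpha'=\alpha/(2-\alpha)$. The condition $\theta<\theta_\alpha$ is equivalent to

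$$1-\beta+\alpha'(1-\theta)>\theta.$$

We can therefore choose $0<\epsilon_0<\min(1-\beta,1-\theta)$ so that

$$K=m^{1-\theta-\epsilon_0}\quad\text{and}\quad k=\lceil sm^{-\epsilon_0}\rceil\qquad\text{satisfy}\qquad kK^{\alpha'}\ge nm^{\epsilon_0}.$$

Apply Lemma B.1 with $\mathcal N=\{1,\dots,m\}\setminus\{i\}$, and let $\mathcal V=\mathcal V_0\cap\{|J|\le k\}$. By (10),

$$\mathbb P_V(|J|>k)\le\{m\,\mathbb P(V>K)\}^k\le\exp(-cnm^{\epsilon_0}).$$

Thus w.o.p.

$$\mathbb P_V(\mathcal V^c)\le2\exp(-nm^{c_0}). \tag{28}$$

Write $q_{-i}=F+\bar F$, where $F=\mathbb E_V[\mathbf 1_{\mathcal V}\varphi_{\Sigma_V}]$, and put $y_0=Y-\mu_ix_i$. We work on (E1)–(E3) and (28).

**Step 1: the posterior fits almost none of the response.** We have $\|\mu\|^2\le2L^{20}n\gamma$. For each $l$, the vector $y_0$ with its $l$th term removed is independent of $x_l$. Gaussian tail bounds therefore give w.o.p.

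$$\|y_0\|^2\le L^{21}n\gamma,\qquad |x_i^\top y_0|\le L^{12}\sqrt\gamma,\qquad \max_l(x_l^\top y_0)^2\le L^{21}n\gamma/s.$$

By (E2), for every set $J$ of size at most $k$,

$$\|\Pi_Jy_0\|^2\le4\|X_J^\top y_0\|^2\le4kL^{21}n\gamma/s\le m^{-c}n\gamma.$$

Let $D_V=I-\sigma^2\Sigma_V^{-1}$. On $\mathcal V$, (8) and (11) give $0\preceq D_V\preceq I$ and $D_V\preceq\Pi_J+2m^{-c_0}I$. Consequently,

$$\|D_Vy_0\|^2\le y_0^\top D_Vy_0\le m^{-c}n\sigma^2,\qquad \operatorname{tr}D_V\le m^{-c}n. \tag{29}$$

Represent $F$ as $\lambda*\varphi_{\sigma^2}$ by taking $\zeta\mid(V_l)\sim N_n(0,\Sigma_V-\sigma^2I)$ on $\mathcal V$. Given the local variances and the observation $y_0$, the law of $\zeta$ is $N_n(D_Vy_0,\sigma^2D_V)$. Under this law,

$$\mathbb E\,e^{\|\zeta\|^2/(8\sigma^2)}\le e^{\|D_Vy_0\|^2/(4\sigma^2)}\det(I-D_V/2)^{-1/2}\le e^{nm^{-c}}.$$

This bound is uniform on $\mathcal V$, so (12) holds with $y_*=y_0$. Lemma B.2 applies with $a=\mu_i$ and $T=x_i^\top Y/\sigma$, and $|T|\le L^{13}$.

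**Step 2: large values of $b$.** On $\mathcal V$, (E2) and (29) give

$$\sigma^2x_i^\top\Sigma_V^{-1}x_i\ge\|(I-\Pi_J)x_i\|^2-o(1)\ge\tfrac15,$$

$$\sigma^2|x_i^\top\Sigma_V^{-1}Y|\le|x_i^\top Y|+\|x_i\|\,\|D_VY\|=o(\sigma\sqrt n).$$

It follows that $\varphi_{\Sigma_V}(Y-bx_i)\le\varphi_{\Sigma_V}(Y)$ whenever $|b|>\sigma\sqrt n/20$. Chebyshev's inequality then gives $\mathcal B-\mathcal B^\circ\le400\tau/(\sigma^2n)$. Combining this with both parts of Lemma B.2, and using $\sigma^2=\gamma(1-m^{-c_0})$, we obtain

$$\mathcal B=1+\frac{\tau}{2\gamma}\left\{\frac{(x_i^\top Y)^2}{\gamma}-1+O(m^{-c})\right\}. \tag{30}$$

**Step 3: the remainder is negligible for every $\tau$.** With $\mathbb P_V$-probability at least $1/2$, the event $\mathcal V$ occurs and $J$ is empty. In that case $(\gamma/2)I\preceq\Sigma_V\preceq2\gamma I$. Hence

$$F(Y)\ge(2\pi\gamma)^{-n/2}e^{-nL^{22}}. \tag{31}$$

Let $j=\lceil m/L^2\rceil$, let $V_{(j)}$ be the $j$th smallest local variance, and put $\ell_V=\min(1,V_{(j)}/4)$. By (E3), $\Sigma_V\succeq\gamma\ell_VI$ for all values of the local variances.

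Boundedness of $h$ gives $\mathbb EV^{-1/2}<\infty$. Therefore, for $v\le m^{-5}$,

$$\mathbb P_V(V_{(j)}\le v)\le(Cm\sqrt v)^j\le v^{j/4}.$$

Since $j/n\to\infty$, integrating this bound yields $\mathbb E_V\ell_V^{-n-2}\le e^{6nL}$.

The density $\varphi_\Sigma$ is at most $\det(2\pi\Sigma)^{-1/2}$. Its second derivative in direction $x$ has absolute value at most $(x^\top\Sigma^{-1}x)\det(2\pi\Sigma)^{-1/2}$. The prior has mean zero and variance $\tau$, so Taylor's theorem gives

$$\bar F(Y)+\frac\gamma\tau\left|\int\{\bar F(Y-bx_i)-\bar F(Y)\}\pi_\tau(b)\,db\right|\le2(2\pi\gamma)^{-n/2}\,\mathbb E_V\big[\mathbf 1_{\mathcal V^c}\ell_V^{-n/2-1}\big].$$

By the Cauchy–Schwarz inequality, (28) and (31), the right side is at most $e^{-n}F(Y)$. Substitution in (5) yields

$$1/\mathrm{RB}_i-1=(\mathcal B-1)\{1+O(e^{-n})\}+O(e^{-n}\tau/\gamma).$$

Together with (30), this proves (7). □

### D.2 Proof of Theorem 4.2

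For a deterministic $\gamma_0\ge1$, let

$$G_m=(1-1/L)\,\delta_{\{L\}}+(1/L)\,\delta_{\{a_m\}},\qquad a_m=L^{10}\sqrt{n\gamma_0/s}.$$

Both atoms are at least $L$, so Proposition 3.2 gives $R_{\rm Opt}(G_m)=o(s\delta_A)$.

By binomial concentration, w.o.p. $\|\mu\|_0\le2s$ and $\|\mu\|^2=\{1+o(1)\}L^{19}n\gamma_0$. Proposition 4.1 therefore applies to every coordinate with $\mu_i\in\{0,L\}$, at every scale with $\gamma\ge\gamma_0$.

We have $x_i^\top Y=\mu_i\|x_i\|^2+x_i^\top(Y-\mu_ix_i)$, and $Y-\mu_ix_i$ is independent of $x_i$. It follows that

$$\frac{x_i^\top Y}{\sqrt{L^{19}\gamma_0}}\ \xrightarrow{d}\ N(0,1)\quad\text{both given }\mu_i=0\text{ and given }\mu_i=L. \tag{32}$$

*Part (i).* Take $\gamma_0=\gamma=1+m\tau_m/n$. By (7) and (32),

$$L^{-19}\left\{1+\frac{2\gamma}{\tau_m}\left(\frac1{\mathrm{RB}_i}-1\right)\right\}\ \xrightarrow{d}\ \chi_1^2$$

under both conditional laws. The limit is continuous, so the distribution functions converge uniformly. Whatever the cutoff, the rejection probabilities $r_0$ given $\mu_i=0$ and $r_1$ given $\mu_i=L$ therefore differ by $o(1)$. Since $\delta f\ge1$,

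$$\frac{R(\psi_{\tau_m,\kappa_m};G_m)}{s\delta_A}\ge\delta fr_0+(1-1/L)(1-r_1)\ge1-o(1).$$

*Part (ii).* Take $\gamma_0=1$, and assume without loss of generality that $B\ge1$. We first make (7) simultaneous in $\tau$. For $\Sigma=I+\tau M$ with $M\succeq0$,

$$\frac{d\log\varphi_\Sigma(Y)}{d\log\tau}=\tfrac12Y^\top(\Sigma^{-1}-\Sigma^{-2})Y-\tfrac12\operatorname{tr}(I-\Sigma^{-1})\in\left[-\tfrac n2,\ \tfrac12\|Y\|^2\right].$$

Both densities in (5) are mixtures of such densities, and $\|Y\|^2\le m$ w.o.p. Hence $\log\mathrm{RB}_i$ is $m$-Lipschitz in $\log\tau$.

On $[m^{-B},m^B]$ we have $\tau/\gamma\ge m^{-B}/2$. Apply Proposition 4.1 on a grid of mesh $m^{-B-5}$ in $\log\tau$. This grid has polynomial size. The Lipschitz bound then shows that w.o.p. (7) holds with $e_i=o(1)$, for all $\tau$ in the interval and all $i$ with $\mu_i\in\{0,L\}$.

With cutoff one, such a coordinate is thus rejected if $(x_i^\top Y)^2>2\gamma$, and retained if $(x_i^\top Y)^2<\gamma/2$. Define

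$$N_*=\#\{i:\mu_i=L,\ (x_i^\top Y)^2<L^{19.5}/2\}.$$

By (32), $\mathbb EN_*=\{1-o(1)\}s$. If the selected scale has $\gamma\ge L^{19.5}$, the loss is at least $\delta_AN_*$.

Otherwise, every true null with $(x_i^\top Y)^2>2L^{19.5}$ is rejected. Given $(\mu,Y)$, the null statistics are i.i.d. $N(0,\|Y\|^2/n)$, and $\|Y\|^2/n=\{1+o(1)\}L^{19}$ w.o.p. Each exceeds this level with probability at least $2\bar\Phi(2L^{1/4})=m^{-o(1)}$. The loss is then w.o.p. at least

$$\delta_0m^{1-o(1)}\ge2s\delta_A\ge\delta_AN_*.$$

In either case the loss is at least $\delta_AN_*$ w.o.p. Taking expectations proves (ii). □

### D.3 Proof of Proposition 4.3

Fix $m$, $i$, $\tau_m$ and $\kappa_m$. Take $G=\delta_{\{a\}}$ and let $a\to\infty$. Condition on the support of $\mu$, supposing that it is nonempty and excludes $i$. Condition also on $W$ and the columns other than $x_i$. Almost surely $\|Y\|\to\infty$.

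The density $q_{-i}$ is smooth, positive and log-concave. The exponential moment assumption gives $q_{-i}(y)\le C_\lambda e^{-\lambda\|y\|}$ for every $\lambda$, with a finite constant that does not depend on $y$. By concavity of $\log q_{-i}$,

$$\|\nabla\log q_{-i}(Y)\|\ge\frac{\log q_{-i}(0)-\log q_{-i}(Y)}{\|Y\|}\longrightarrow\infty.$$

The column $x_i$ is independent of this gradient, so $|x_i^\top\nabla\log q_{-i}(Y)|\to\infty$ in probability. The prior puts mass on both sides of zero. Hence (5) and (9) imply $\mathrm{RB}_i(\tau_m)\to0$ in probability.

For each $m$, we can therefore choose $a=a_m$ so that the type I error probability is at least $1-(1-p)^{m-1}-1/m$, which tends to one. The risk is then at least $\{1-o(1)\}m\delta_0$, whereas $R_{\rm Opt}\le s\delta_A=o(m\delta_0)$. □
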